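\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,float}
\usepackage{booktabs,tabularx,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\Mh}{\widehat M}
\newcommand{\Mt}{\widetilde M}
\newcommand{\Etr}{\mathcal E_{\mathrm{tr}}}
\newcommand{\rcert}{r_{\mathrm{cert}}}
\DeclareMathOperator{\rank}{rank}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{A Short Proof of the Static-Channel Certificate\\
in Geometric and Spectral Alignment}
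\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu et al.\ proved that, under explicit margin conditions, two adjacent network layers share an effective-rank window, and that truncating both layers to this window preserves the channel incidence of their product. This paper gives a short, self-contained proof of that theorem.

The main simplification is spectral. The interface budget controls the normalizing constants of two power laws, and a termwise comparison shows that these constants already control every tail. The proof therefore needs neither Cartan-coordinate rigidity nor any derivative. Truncation is treated as deletion of rows and columns, and one Lipschitz inequality handles both active supports and pairwise overlaps. The argument also removes the width and conditioning factors from the window hypothesis and gives the optimal certificate radius.
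\end{abstract}

\tableofcontents

\section{Introduction}
Geometric and Spectral Alignment (GSA) was introduced by Liu et al.\ in two articles. The first studies how singular spectra move along a chain of layers \cite{GSA1}. The second studies which groups of output channels draw on which inputs across an interface, and records the answer in an Invariant Channel Mapping (ICM) \cite{GSA2}. Its main result is the implication
\[
\begin{aligned}
\text{spectral margin}
&\Longrightarrow \text{common rank window with bounded truncation error},\\
\text{error below the certificate radius}
&\Longrightarrow \text{equal full and truncated incidence}.
\end{aligned}
\]
Formally, this is the full-transport certification theorem \cite[Theorem~7.6]{GSA2}, together with the bridge and single-radius theorems on which it rests \cite[Theorems~7.2 and~7.5]{GSA2}. Theorem~\ref{thm:main} below contains all three, with the original constants and for both source-mode and physical columns.

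The proof in \cite{GSA2} reaches the common window through the fitted exponents. It inverts a radial coordinate $g_d(\alpha)$ to bound the change in $\alpha$, and then differentiates a Gibbs family to convert that change into a change of tail mass. The companion article uses the same differential estimate \cite[Lemma~5.8]{GSA1}, and we know of no other proof. Both conversions can be skipped. For $\alpha\le\beta$, the inequality $i^{-2\alpha}\ge i^{-2\beta}$ bounds the change of every tail directly by $2|g_d(\beta)-g_d(\alpha)|$. Table~\ref{tab:routes} compares the two proofs step by step.

\begin{table}[H]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{lYY}
\toprule
\textbf{Step} & \textbf{Argument in \cite{GSA2}} & \textbf{Argument here}\\
\midrule
Rank window &
Exponent rigidity, a conditional-expectation formula for tail derivatives, and two uses of the mean value theorem (2.11, 2.13, 2.20, 2.21, 2.24, 2.27). &
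One power law dominates a multiple of the other (Lemma~\ref{lem:window}).\\
Truncation &
Separate source and target remainders, followed by transfer to physical columns (4.12, 4.15). &
Rows and columns of one matrix are deleted (Lemma~\ref{lem:corner}).\\
Incidence &
Perturbation of squared column scores, and a separate argument for pairs (7.3, 7.5). &
Both conditions are signs of one kind of $1$-Lipschitz function (Lemma~\ref{lem:tests}).\\
\bottomrule
\end{tabularx}
\caption{The two routes to the certificate. Numbers in the middle column refer to statements of \cite{GSA2}.}
\label{tab:routes}
\end{table}

The GSA definitions are those of \cite{GSA2}. We also keep, and reprove, three small steps from that paper: the norm-ratio bound from non-backtracking, the reading of a rank from two adjacent tail values, and the triangle inequality that adds the noise term. The domination step is the classical bound of total variation by separation distance, as used by Aldous and Diaconis \cite{AD}. The entrywise expansion of a product in singular coordinates is standard; see, for example, \cite[proof of Lemma~3.1]{Kar}. Beyond basic linear algebra, the only result quoted is Weyl's inequality, which \cite{GSA2} also uses for pairs: real matrices $A,B$ of the same size satisfy, for every index $p$,
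\begin{equation}\label{eq:weyl}
|\sigma_p(A+B)-\sigma_p(A)|\le\|B\|_2\le\|B\|_F,
\end{equation}
where singular values are listed in decreasing order \cite[Section~7.3]{HJ}.

\section{Spectral input and the common rank window}
The theorem concerns one interface $(W_k,W_{k+1})$ at a time, so we take $k=0$. Fix $0<\eps<1$.

\begin{definition}[Normalized interface]
An interface is a pair $W_0,W_1\in\R^{n\times n}$, with rectangular layers padded by zeros. It is \emph{normalized} with spectral length $d$, where $2\le d\le n$, if $\rank W_j\le d$ and $\|W_j\|_F^2=d$ for $j=0,1$. It is \emph{non-backtracking} if $\|W_1W_0\|_2\ge\max\{\|W_0\|_2,\|W_1\|_2\}$. The tail energies and effective ranks are
\[
E_{>r}(W_j):=\sum_{i>r}\sigma_i(W_j)^2,
\qquad
R_\eps(W_j):=\min\{r:E_{>r}(W_j)\le\eps d\}.
\]
\end{definition}

\begin{definition}[Fitted tails, budget, and rank margin]
For $\alpha>0$ put $H(\alpha):=\sum_{i=1}^d i^{-2\alpha}$. The power law on $\{1,\dots,d\}$, its tail, and its radial coordinate are
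\[
\nu_\alpha(i):=\frac{i^{-2\alpha}}{H(\alpha)},
\qquad
\tau_\alpha(r):=\sum_{i>r}\nu_\alpha(i),
\qquad
g_d(\alpha):=\frac12\log\frac d{H(\alpha)}.
\]
Fitted exponents $\alpha_0,\alpha_1>0$ have chart errors and tail errors
\[
e_j:=\bigl|\log\|W_j\|_2-g_d(\alpha_j)\bigr|,
\qquad
\Delta_j:=\max_{0\le r\le d}\bigl|E_{>r}(W_j)/d-\tau_{\alpha_j}(r)\bigr|.
\]
The interface amplification and the budget are
\[
\lambda:=\frac{\|W_1W_0\|_2}{\sqrt{\|W_1\|_2\|W_0\|_2}},
\qquad
b:=2\log\lambda+e_0+e_1.
\]
The fitted rank and its margin are
\[
R:=\min\{r:\tau_{\alpha_0}(r)\le\eps\},
\qquad
\mathfrak m:=\min\{\eps-\tau_{\alpha_0}(R),\ \tau_{\alpha_0}(R-1)-\eps\}.
\]
\end{definition}

\begin{lemma}[Common window by termwise domination]\label{lem:window}
If a normalized non-backtracking interface satisfies $2b+\Delta_0+\Delta_1<\mathfrak m$, then $R_\eps(W_0)=R_\eps(W_1)=R$.
\end{lemma}

\begin{proof}
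Non-backtracking makes $\lambda^2$ at least the ratio of the larger operator norm to the smaller. Taking logarithms and adding the chart errors gives $|g_d(\alpha_1)-g_d(\alpha_0)|\le b$.

Write the two exponents as $\alpha\le\beta$ and put $\theta:=H(\beta)/H(\alpha)\le1$. The inequality $i^{-2\alpha}\ge i^{-2\beta}$ says that $\nu_\alpha\ge\theta\nu_\beta$, so $\nu_\beta(S)-\nu_\alpha(S)\le1-\theta$ for every set $S$. Applied to $\{r+1,\dots,d\}$ and to its complement, this gives
\[
|\tau_{\alpha_1}(r)-\tau_{\alpha_0}(r)|
\le1-\theta\le-\log\theta
=2|g_d(\alpha_1)-g_d(\alpha_0)|\le2b.
\]
Each of the two nonincreasing functions $r\mapsto E_{>r}(W_j)/d$ therefore differs from $\tau_{\alpha_0}$ by less than $\mathfrak m$. So each is above $\eps$ at $R-1$ and below $\eps$ at $R$.
\end{proof}

\section{Angular transport and truncation}

\begin{definition}[Full and truncated transport]\label{def:transport}
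Fix SVDs $W_j=U_j\Sigma_jV_j^\top$, and form $W_j^{[r]}$ by keeping only the first $r$ diagonal entries of $\Sigma_j$. For ranks $R_s,R_t$ and permutation matrices $\Pi_{\mathrm{row}},\Pi_{\mathrm{col}}$, set
\[
\Mt:=\Pi_{\mathrm{row}}W_1W_0Z\,\Pi_{\mathrm{col}}^\top,
\qquad
\Mh:=\Pi_{\mathrm{row}}W_1^{[R_t]}W_0^{[R_s]}Z\,\Pi_{\mathrm{col}}^\top .
\]
The choice $Z=V_0$ gives the source-mode transport $W_1U_0\Sigma_0$ of \cite{GSA2} and its zero-padded truncation. The choice $Z=\mathrm I$ gives physical input-channel columns.
\end{definition}

\begin{lemma}[Truncation as row and column deletion]\label{lem:corner}
For every interface and either choice of $Z$,
\begin{equation}\label{eq:corner}
\|\Mt-\Mh\|_F^2\le\|W_1\|_2^2\,E_{>R_s}(W_0)+\|W_0\|_2^2\,E_{>R_t}(W_1).
\end{equation}
\end{lemma}

\begin{proof}
After removal of the common orthogonal outer factors, $\Mt$ becomes $\Sigma_1Q\Sigma_0$ with $Q=V_1^\top U_0$. Truncation sets its columns $j>R_s$ and its rows $i>R_t$ to zero. The rows and columns of $Q$ are unit vectors, so column $j$ of $\Sigma_1Q\Sigma_0$ has norm at most $\|W_1\|_2\sigma_j(W_0)$, and row $i$ has norm at most $\|W_0\|_2\sigma_i(W_1)$. Summing the squares over the deleted rows and columns gives \eqref{eq:corner}.
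\end{proof}

\section{Stability of active supports and pairwise structure}
In this section $\Mh$ is an arbitrary real matrix. A \emph{block} $X$ is the product of a row set and a column set, and $M[X]$ is the corresponding submatrix of $M$. Singular values of an empty block are $0$, and an empty minimum is $+\infty$.

\begin{definition}[Alignment structure and incidence data]\label{def:structure}
An \emph{alignment structure} is given by a partition of the rows into a residual group $\cR_0$ and signal groups $\cR_1,\dots,\cR_K$, together with support sizes $s_1,\dots,s_K$. The \emph{active set} $\cC_i$ consists of the $s_i$ columns with the largest scores $q_i(c):=\|\Mh[\cR_i\times\{c\}]\|_2^2$, with ties resolved lexicographically. The active sets determine the following objects.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The support (SRS) sets are the $\cC_i$, and the hubs are the columns lying in at least two of them. The incidence graph joins $i$ to each $c\in\cC_i$. An edge is shared if $c$ is a hub and dedicated otherwise.
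\item The relational triple of signal groups $i\ne j$ occupies the blocks $X_{ij},X_{ji},Y_{ij}$, where
\[
X_{ij}:=\cR_i\times(\cC_i\setminus\cC_j),
\qquad
Y_{ij}:=(\cR_i\cup\cR_j)\times(\cC_i\cap\cC_j).
\]
\item A position in some $\cR_i\times\cC_i$ belongs to the overlap mask if its column is a hub, and to the core mask otherwise. All remaining positions form the noise mask.
\end{enumerate}
These sets are the \emph{incidence data} of $\Mh$. The masks partition the positions, so restriction to them gives a Frobenius-orthogonal sum $\Mh=M_{\mathrm{core}}+M_{\mathrm{overlap}}+M_{\mathrm{noise}}$.
\end{definition}

\begin{definition}[One-third threshold]\label{def:third}
Put $p_{ij}:=\rank\Mh[X_{ij}]$. The pair $(i,j)$ is \emph{nondegenerate} if $p_{ij},p_{ji}>0$. A matrix $M$ of the same size as $\Mh$ satisfies the \emph{one-third threshold} if
\[
3\,\sigma_1(M[Y_{ij}])<\sigma_{p_{ij}}(M[X_{ij}])
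\]
for every nondegenerate ordered pair. The blocks and ranks are those of $\Mh$, as in \cite[Theorem~7.3(C2)]{GSA2}.
\end{definition}

\begin{definition}[Block tests]
The \emph{tests} of $\Mh$ are the functions
\[
f(M):=\frac{\sigma_p(M[X])-\kappa\,\sigma_1(M[Y])}{\sqrt{1+\kappa^2}}
\]
of the following two kinds. In both, $X$ and $Y$ are disjoint.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.6em]
\item For each signal group $i$, each $c\in\cC_i$, and each $c'\notin\cC_i$, take $X=\cR_i\times\{c\}$, $Y=\cR_i\times\{c'\}$, and $p=\kappa=1$.
\item For each nondegenerate ordered pair, take $X=X_{ij}$, $Y=Y_{ij}$, $p=p_{ij}$, and $\kappa=3$. If $Y$ is empty, take $\kappa=0$ instead.
\end{enumerate}
Set $\rho:=\min_f f(\Mh)$.
\end{definition}

\begin{lemma}[Simultaneous stability of all tests]\label{lem:tests}
If $\|E\|_F<\rho$, then $\Mh+E$, with the same row groups and support sizes, has the same incidence data as $\Mh$ and satisfies the one-third threshold.
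\end{lemma}

\begin{proof}
By \eqref{eq:weyl}, Cauchy--Schwarz, and the disjointness of $X$ and $Y$,
\[
|f(\Mh+E)-f(\Mh)|
\le\frac{\|E[X]\|_F+\kappa\|E[Y]\|_F}{\sqrt{1+\kappa^2}}
\le\|E\|_F.
\]
So every test is positive at $\Mh+E$. For (T1), this says that each column in $\cC_i$ still outscores each column outside it. The active sets, and with them all incidence data, are thus unchanged. For (T2), it is the one-third threshold.
\end{proof}

\section{Dynamic-to-static: the certification theorem}
It remains to check that the hypotheses of \cite{GSA2} imply those of the lemmas.

\begin{definition}[The constants of the original certificate]
For a compact interval $I\subset(0,\infty)$, set
\[
m_d(I):=\min_{\alpha\in I}\sum_{i=1}^d\nu_\alpha(i)\log i,
\qquad
\Etr:=\|W_1\|_2E_{>R}(W_0)^{1/2}+\|W_0\|_2E_{>R}(W_1)^{1/2}.
\]
For a matrix $\Mh$ with an alignment structure, put $F:=\|\Mh\|_F$ and
$\Gamma_i:=\min\{q_i(c)-q_i(c'):c\in\cC_i,\ c'\notin\cC_i\}$.
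For a nondegenerate pair, let $m_{i,j}$ be the smaller of $\sigma_{p_{ij}}(\Mh[X_{ij}])$ and $\sigma_{p_{ji}}(\Mh[X_{ji}])$, and let $o_{i,j}:=\sigma_1(\Mh[Y_{ij}])$. The certificate radius is
\[
\rcert:=\min\Bigl\{\min_i\bigl(\sqrt{F^2+\Gamma_i/2}-F\bigr),\
\min_{(i,j)\ \mathrm{nondegenerate}}\frac{m_{i,j}-3o_{i,j}}4\Bigr\}.
\]
\end{definition}

\begin{theorem}[Bridge and ICM certification, after Liu et al.]\label{thm:main}
Let $(W_0,W_1)$ be a normalized non-backtracking interface with fitted exponents $\alpha_0,\alpha_1\in I$, and suppose that
\begin{equation}\label{eq:hyp}
\frac{\log d}{m_d(I)}\,2b+\Delta_0+\Delta_1<\mathfrak m.
\end{equation}
Form $\Mt$ and $\Mh$ as in Definition~\ref{def:transport}, with $R_s=R_t=R$ and either choice of columns. Give $\Mh$ any alignment structure, and keep its row groups and support sizes fixed.
\begin{enumerate}[label=(C\arabic*),leftmargin=2.6em]
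\item \textbf{Common window.} $R_\eps(W_0)=R_\eps(W_1)=R$.
\item \textbf{Bridge estimate.} One has $\Etr\le\sqrt{\eps d}\,(\|W_0\|_2+\|W_1\|_2)$ and
\[
\|\Mt-(M_{\mathrm{core}}+M_{\mathrm{overlap}})\|_F\le\Etr+\|M_{\mathrm{noise}}\|_F.
\]
\item \textbf{Single-radius stability.} If $\|E\|_F<\rcert$, then $\Mh+E$ has the same incidence data as $\Mh$ and satisfies the one-third threshold. This part holds for any matrix $\Mh$ with an alignment structure.
\item \textbf{Certification.} If $\Etr<\rcert$, then $\Mt$ and $\Mh$ have the same active sets, relational blocks, core/overlap/noise masks, incidence graph, SRS sets, and hubs. Moreover, $\Mt$ satisfies the one-third threshold.
\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}[label=(C\arabic*),leftmargin=2.6em]
\item The number $m_d(I)$ is an average of $\log1,\dots,\log d$ with positive weights, so $0<m_d(I)\le\log d$. Also $b\ge0$, since non-backtracking gives $\lambda\ge1$. Hence \eqref{eq:hyp} implies the hypothesis of Lemma~\ref{lem:window}.

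\item By (C1), $E_{>R}(W_j)\le\eps d$, which gives the first bound. Lemma~\ref{lem:corner} gives $\|\Mt-\Mh\|_F\le\Etr$, and the second bound follows from the triangle inequality.

\item Let $\eta:=\|E\|_F<\rcert$. Consider a test (T1) whose two columns in $\Mh$ have norms $x\ge y$. From $(F+\eta)^2<F^2+\Gamma_i/2$ and $x^2+y^2\le F^2$ we get
\[
4F\eta<\Gamma_i\le(x+y)(x-y)\le\sqrt2\,F(x-y)=2Ff(\Mh),
\]
so $f(\Mh)>2\eta$. For a test (T2), $m_{i,j}-3o_{i,j}>4\eta$ gives $f(\Mh)\ge(m_{i,j}-3o_{i,j})/\sqrt{10}>\eta$. Thus $\eta<\rho$, and Lemma~\ref{lem:tests} applies.

\item Apply (C3) to $E=\Mt-\Mh$, whose Frobenius norm is at most $\Etr$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Correspondence with the original statements]
Parts (C1) and (C2) give \cite[Theorem~7.2]{GSA2}, whose one-third hypothesis is not needed. Its further assertion, that the static objects are determined by the SVDs, the rank, and the alignment structure, is immediate from Definitions~\ref{def:transport} and~\ref{def:structure}. Parts (C3) and (C4) give Theorems~7.5 and~7.6 there. Each test was handled individually, so the groupwise and pairwise statements of Theorem~7.3 follow as well. As in those theorems, no claim is made about the finer SC/SA/ST labels.
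\end{remark}

\begin{remark}[Sharper constants]
The proof uses the original constants only to reach the three lemmas. Theorem~\ref{thm:main} therefore remains true with the factor $\log d/m_d(I)$ deleted from \eqref{eq:hyp}, with $\Etr$ replaced by the square root of the right side of \eqref{eq:corner}, and with $\rcert$ replaced by $\rho$. If $I$ contains some $\alpha>1/2$, then $m_d(I)\le\sum_{i\ge1}i^{-2\alpha}\log i<\infty$, so the deleted factor grows at least logarithmically with the width.
\end{remark}

\begin{remark}[Optimality of the radius]
Whenever $0<\rho<\infty$, no radius larger than $\rho$ works in (C3). To see this, take a test with $f(\Mh)=\rho$ and put $t:=\rho/\sqrt{1+\kappa^2}$. Then $\sigma_p(\Mh[X])$ is the last positive singular value of its block and is at least $t$. Keeping the singular vectors fixed, lower it by $t$ and raise $\sigma_1(\Mh[Y])$ by $\kappa t$. This perturbation has Frobenius norm $\rho$ and makes $f$ vanish. For a test (T2), the one-third threshold then fails. For a test (T1), any slightly larger $t$ makes $c'$ outscore $c$, which changes the active set.
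\end{remark}

\section{Conclusion}
The static-channel certificate of GSA follows from a termwise comparison of two power laws, a bound on deleted rows and columns, and one Lipschitz estimate for disjoint blocks. Exponent rigidity describes how fitted spectra move with depth, but the certificate does not depend on it: the interface budget controls the rank window directly.

\end{document}
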